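# A Reverse Variational Bound for the SK Spin-Glass Model in a Nonzero Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Aizenman, Sims and Starr bounds the pressure of $M$ spins by an infimum over random overlap structures, and identifies the two as $M\to\infty$. For the Sherrington–Kirkpatrick model at any fixed positive temperature and any fixed nonzero external field, we show that both quantities lie within $O(M^{-4/5}\log^{18}M)$ of Parisi's value. The proof rests on a reverse bound, in which every trial structure constrains the true overlap distribution of the finite system. Zero field is not covered, and we do not prove that the exponent is optimal.

***Introduction.*** Parisi's solution [2] describes the Sherrington–Kirkpatrick (SK) model [1] in the limit of infinite size. Guerra [3] proved that it bounds the pressure of every finite system from above. Aizenman, Sims and Starr [4] placed this bound in a variational principle over general overlap structures, and asked whether non-hierarchical structures give better bounds. By Talagrand's proof of the Parisi formula [5] (see also [6]), in the limit they do not. A quantitative question remains: how far below Parisi's value can the pressure and the variational bound lie at finite size $N$?

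Inside the de Almeida–Thouless region, where replica symmetry holds, the error is $O(1/N)$ [7]. For the low temperature phase, the closest earlier result is due to Aronow and Lopatto [8]. At zero field and $\beta>1$ they placed the error between orders $N^{-11/12}$ and $N^{-2/3}$. The exponent $2/3$ had been suggested by simulations and by a truncated replica scheme [9, 10]. A calculation which keeps only longitudinal fluctuations gave an exponent near $0.8$ [11].

In this work we prove the upper bound $N^{-4/5}\log^{18}N$ at every positive temperature in every nonzero field. In such a field a correction of order $N^{-2/3}$ is therefore impossible.

As in the work of Franz and Parisi [12], we sort configurations by their overlap with a Gibbs sample. Given the sample, the disorder is log-concave, and symmetry removes the conditioning. This observation comes from [8], and its use at fixed magnetization from [13, 14]. We combine it with the Gaussian comparison that underlies [4]. The resulting bound controls the remainder in the Guerra–Toninelli interpolation [15], which is the "overlap locking" studied in [9, 16]. The exponent arises because the trial field may be smoothed on a scale $w$ at a cost of only $w^4$ per spin, after which it has $O(1/w)$ degrees of freedom.

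***The model.*** For $\sigma\in\{\pm1\}^N$ and independent standard Gaussian $J_{ij}$, let
$$H_N(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j,\qquad P_N=\frac1N\,\mathbb E\log\sum_\sigma e^{H_N(\sigma)+\beta h\sum_i\sigma_i}.$$
The covariance of $H_N$ is $N\beta^2q^2/2$, where $q=\sigma\cdot\sigma'/N$. The usual sum over $i<j$ gives the same pressure. The limit $P=\lim P_N$ exists [15] and equals Parisi's value $P_U$ [5]. Gibbs averages are written $\langle\cdot\rangle$.

***The variational principle.*** We recall the setting of [4] in the SK case.

**Definition (random overlap structures).** A *ROSt* $\mathcal R$ consists of random summable weights $\xi_\alpha$ and a random positive semidefinite kernel $\tilde q_{\alpha\alpha'}$ with unit diagonal. Given these, let $\eta_1,\eta_2,\dots$ and $\kappa$ be independent centered Gaussian fields, each $\eta_j$ with covariance $\tilde q_{\alpha\alpha'}$ and $\kappa$ with covariance $\tilde q_{\alpha\alpha'}^2$. Set
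$$G_M(\mathcal R)=\frac1M\,\mathbb E\log\frac{\sum_{\alpha,\sigma}\xi_\alpha e^{\beta\sum_{j\le M}(\eta_{j,\alpha}+h)\sigma_j}}{\sum_\alpha\xi_\alpha e^{\beta\sqrt{M/2}\,\kappa_\alpha}} .$$

The theorem of [4] states that
$$P_M\le\inf_{\mathcal R}G_M(\mathcal R)\le P_U, \tag{1}$$
and that the infimum tends to $P$. We prove the following.

**Theorem 1.** *For the SK model with $0<\beta<\infty$ and $h\ne0$, there is $C=C(\beta,h)$ such that for all $M\ge2$:*

*i. The pressure satisfies*
$$0\le P_U-P_M\le C M^{-4/5}(\log M)^{18}.$$

*ii. No ROSt improves on Parisi's value by more than this amount:*
$$0\le P_U-\inf_{\mathcal R}G_M(\mathcal R)\le C M^{-4/5}(\log M)^{18}.$$

*Proof.* By (1), only the upper bound in *i* needs proof. We take $h>0$ and all sizes large. The notation $\lesssim$, $O(\cdot)$, $c$, $C$ refers to constants that depend only on $\beta$ and $h$.

Step 1 reduces the theorem to a locking estimate. Step 2 proves the reverse bound, and Step 3 computes its variation. Steps 4 and 5 test it on particular trials.

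***1. Reduction to the locking of overlaps.*** Let $m$ lie in a fixed compact subinterval of $(0,1)$, with $nm\in n+2\mathbb Z$. For $N=nL$, let $\Omega=\Omega_{n,L}$ be the set of configurations in which each of $L$ consecutive blocks of $n$ spins has sum $nm$. Put $P_{n,L}=N^{-1}\mathbb E\log\sum_\Omega e^{H_N}$.

On $\Omega^2=\Omega_{n,2L}$ consider, with independent terms,
$$H=\sqrt t\,\big(H_N(\sigma^{(1)})+H_N'(\sigma^{(2)})\big)+\sqrt{1-t}\,H_{2N}(\sigma).$$
Let $r=(r_1,r_2)$ be the overlaps of two configurations in the two halves, which we call species. The covariance of $H$ is $N\Xi(r)$, where
$$\Xi(r)=\tfrac{\beta^2}4\big[(r_1+r_2)^2+t(r_1-r_2)^2\big].$$
Throughout,
$$\Lambda=\log N,\qquad w=N^{-1/5},\qquad \mathcal D=t(1-t)\,\mathbb E\langle(r_1-r_2)^2\rangle\le1 .$$

**Lemma 2.** *If $N\le n^{22}$ and $1/N\le t<1$, then $\mathcal D\lesssim\Lambda^{17}(w^4+1/n)$.*

Steps 2–5 prove this lemma. The block constraints are removed as follows.

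**Lemma 3.** *If $L$ is the power of two in $[n^{20},2n^{20})$, then $P_{n,L}\ge P_{nL,1}-Cn^{-9/10}$.*

*Proof.* Let $L'$ be the power of two in $[n^3,2n^3)$. Group the blocks into superblocks of $n'=nL'$ spins.

Map $\sigma\in\Omega_{N,1}$ to a nearest $\sigma'\in\Omega_{n',L/L'}$, at Hamming distance $d$. Under $\mathbb E\langle\cdot\rangle$ the configuration $\sigma$ is uniform, so $\mathbb E\langle d\rangle\le N/\sqrt{n'}$. The map changes the energy by at most $C\|J\|_{\rm op}\sqrt d$. It lowers the entropy by at most the entropy of the set of flipped sites, which is $O(\sqrt{N\langle d\rangle})$. The Gibbs variational principle gives $P_{n',L/L'}\ge P_{N,1}-C/n$.

Now impose the block constraints in one superblock at a time. By Jensen's inequality, each step costs at most the mean of minus the logarithm of the conditional probability of the new constraints, given the spins outside the superblock. Dropping the couplings inside the superblock changes this by $O(n'^2/\sqrt N)=O(1)$.

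Let $l_i$ be the fields due to the outside spins, and $l_*=\max|l_i|$. For a block $B$ put
$$\Psi_B(y)=\sum_{i\in B}\log2\cosh(l_i+y)-ynm .$$
Let $y_*$ minimize $\sum_B\Psi_B$. A sum of independent Bernoulli variables with integer mean has its mode at the mean [17]. Hence the cost is at most the mean of
$$\sum_B\big[\Psi_B(y_*)-\min\Psi_B+\log(n+1)\big].$$
All these minimizers lie in $|y|\le l_*+C$, where $\Psi_B''\gtrsim ne^{-4l_*}$. Thus $\Psi_B(y_*)-\min\Psi_B\lesssim e^{4l_*}\Psi_B'(y_*)^2/n$.

The $l_i$ are exchangeable and $\sum_B\Psi_B'(y_*)=0$. Given their unordered values, $\Psi'_B(y_*)^2$ therefore has mean at most $4n$. Since $|\mathrm{Cov}(l_i,H_N)|\le\beta^2$, integration by parts gives $|\mathbb E\langle l_ie^{yl_i}\rangle|\le\beta^2(|y|+2)\,\mathbb E\langle e^{yl_i}\rangle$. So each exponential moment of $l_i$ is bounded, and $\mathbb E\langle e^{4l_*}\rangle\lesssim n'^{1/40}$. The cost per block is $O(n^{1/10})$. $\square$

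Gaussian integration by parts and Lemma 2 give
$$P_{n,2L}-P_{n,L}=\frac{\beta^2}{16}\int_0^1\mathbb E\langle(r_1-r_2)^2\rangle\,dt\lesssim\Lambda^{18}\big(N^{-4/5}+1/n\big).$$
Sum over $L=1,2,4,\dots$ up to the value in Lemma 3, and apply that lemma. Then repeat with $nL$ in place of $n$, keeping $m$ fixed. The errors are summable, so along a sequence $n_i\to\infty$,
$$P_{n,1}\ge\liminf_iP_{n_i,1}-Cn^{-4/5}(\log n)^{18}. \tag{2}$$

By the Parisi formula, $P$ is differentiable in $h$, with derivative $\beta m_*$. Here $m_*$ is the spatial derivative of the Parisi solution at $(0,\beta h)$. It lies in $(0,1)$ because that solution is even, strictly convex and $1$-Lipschitz [18].

Gaussian concentration gives $P_N=\max_m(P_{N,1}+\beta hm)+o(1)$. By differentiability, the maximizers tend to $m_*$. Moreover $P_{N,1}$ is uniformly Lipschitz in $m$ near $m_*$. Indeed, flipping a uniformly chosen spin of a given sign changes $H_N$ on average by $O(\|J\|_{\rm op}/\sqrt N)$, and Jensen's inequality applies.

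Choose $|m-m_*|\le2/n$. The limit inferior in (2) is then at least $P-\beta hm-C/n$. Since $P_n\ge P_{n,1}+\beta hm$, Theorem 1 follows from Lemma 2.

***2. The reverse bound.*** Put $\lambda=(1-t)/t\le N$. Define $s=s(r)$ by $\nabla\Xi(r)=\beta^2s$, so that
$$r_1=s_1+\tfrac\lambda2(s_1-s_2),\qquad r_2=s_2-\tfrac\lambda2(s_1-s_2).$$
For any $s\in\mathbb R^2$,
$$\Xi^*(s):=\sup_{r\in\mathbb R^2}[\beta^2s\cdot r-\Xi(r)]=\tfrac{\beta^2}2(s_1^2+s_2^2)+\tfrac{\beta^2\lambda}4(s_1-s_2)^2 .$$
Write $\Xi^*=\theta^+-\theta^-$ with $\theta^-=\beta^2\lambda s_1s_2/2$. Both $\theta^\pm$ have nonnegative coefficients.

A *label* is a pair $a=(r_a,\omega_a)$, with $r_a$ an attainable overlap and $\omega_a=\pm1$. The sign $\omega_a$ is used only in Step 5. The weight $\mu_a$ is half the probability of $r_a$ under $\mathbb E\langle\cdot\rangle$, and $\mathrm{Av}$ denotes the $\mu$-average. Each label has *positions* $x_j=|s_j|$, and we put
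$$\delta=|x_1-x_2|,\qquad\bar x=(x_1+x_2)/2 .$$
Then $\lambda\,\mathrm{Av}\,\delta^2\le\lambda\,\mathrm{Av}(s_1-s_2)^2=\mathcal D$. By symmetry $x_1$ and $x_2$ have the same distribution function $\zeta$. Its quantile function is $q(v)=\inf\{x:\zeta(x)>v\}$. When only one species is under discussion we omit the index $j$.

*The Parisi equation.* A *path* is a nondecreasing right-continuous step function $k:[0,1)\to[0,2]$. Let $\zeta_k$ be its distribution function, and let $B$ be a Brownian motion with variance $\beta^2$ per unit time. With primes denoting $y$-derivatives, define $\Phi_k(x,y)$ and a diffusion $X$ by
$$\partial_x\Phi_k+\tfrac{\beta^2}2(\Phi_k''+\zeta_k\Phi_k'^2)=0,\quad\Phi_k(2,y)=\log\cosh y-\beta^2,\quad dX=\beta^2\zeta_k\Phi_k'\,dx+dB .$$

We use the following standard facts [18, 19], which hold uniformly in $k$. The function $\Phi_k$ is even in $y$ and equals $\log\cosh y+O(1)$. Each $y$-derivative of positive order is bounded, and $c/\cosh^2y\le\Phi_k''\le1$. Along $X$,
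$$d\Phi'_k=\Phi''_k\,dB,\qquad d\Phi''_k=-\beta^2\zeta_k\Phi_k''^2\,dx+\Phi'''_k\,dB. \tag{3}$$
Put $T_k(x,y)=\mathbb E[\Phi'_k(x,X_x)^2\mid X_{k(0)}=y]$. If $k$ moves with velocity $\dot k$, then
$$\frac d{du}\Phi_k(k(0),y)=-\frac{\beta^2}2\Big[\dot k(0)\,\Phi_k''(k(0),y)+\int_0^1\dot k(v)\,T_k(k(v),y)\,dv\Big]. \tag{4}$$
The function $\Phi_k$, conditional expectations such as $T_k$, and their $y$-derivatives are Lipschitz in the times and in $k$ for the supremum norm. This follows from the linearized equations, since $\|\zeta_k-\zeta_{\tilde k}\|_1\le\|k-\tilde k\|_\infty$.

Write $\Phi=\Phi_q$, and define $h_0\in[m,C]$ by $\Phi'(0,h_0)=m$.

*Trials.* A *trial* specifies, for each species:

- a centered Gaussian vector $(Y_a)$, whose covariance we write as $\beta^2K_{ab}$;
- paths $k_a$ with $k_a(0)=K_{aa}$;
- real numbers $y_a$.

We regard $\mathbf K=(K,k)$ as one function. Its domain consists of the pairs $(a,b)$, with weight $\mu_a\mu_b$, and the pairs $(a,v)$, with weight $\mu_a\,dv$. Integrals of functions of $\mathbf K$, the norm $\|\cdot\|$ and the inner product $(\cdot,\cdot)$ refer to this measure.

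For $\tau=\pm1$ put $p_\tau=(1+\tau m)/2$ and
$$\Phi_a=\Phi_{k_a}(K_{aa},\cdot),\qquad X_a=h_0+Y_a+y_a\tau,\qquad V=\mathrm{Av}\,\Phi_a(X_a),$$
$$S=\sum_\tau p_\tau\log\frac{e^{h_0\tau}\,\mathbb Ee^{-V}}{2p_\tau}.$$
The *value* of the trial is
$$\begin{aligned}\mathcal G&=S_1+S_2+\mathrm{Av}[y\cdot r-\Xi(r)]-\tfrac12\textstyle\int\Xi^*(\mathbf K_1,\mathbf K_2)\\&=F_1+F_2+\tfrac{\beta^2\lambda}8\Upsilon+\mathrm{Av}[(y-\beta^2s)\cdot r],\end{aligned} \tag{5}$$
where
$$F=S-\tfrac{\beta^2}4\|\mathbf K\|^2+\tfrac{\beta^2}2\mathrm{Av}\,x^2,\qquad\Upsilon=2\,\mathrm{Av}(s_1-s_2)^2-\|\mathbf K_1-\mathbf K_2\|^2 .$$

*Smoothing.* Cut $[0,2]$ at the multiples of $w$. If the $i$-th piece has mass $\nu_i$ under $d\zeta$, put $n_i=\lceil\sqrt{\nu_i/w}\,\rceil$. Cut that piece further at $n_i$ equally spaced points and at $n_i$ equally spaced quantiles. Each trial may add a bounded number of points to this grid.

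The *cells* are the grid points and the open intervals between them. Every cell has length at most $w$, and length times mass at most $w^2$. Since $\sum n_i^2\lesssim1/w$, there are $O(1/w)$ cells, and $O(\Lambda^7/w)$ pairs of cells within distance $\Lambda^7w$ of each other.

Set $\tilde B=B$ at grid points. On a cell $(z,z+\ell)$ set
$$\tilde B(z+u\ell)=(1-u)B(z)+uB(z+\ell)+\beta\sqrt{\ell u(1-u)}\,g_z,$$
with independent standard Gaussians $g_z$. The covariance of $\tilde B$ is $\beta^2(x\wedge x'+D(x,x'))$. Here $D$ vanishes unless $x,x'$ lie in the same open cell. In that case, for $u\le u'$,
$$D=\ell\big[\sqrt{u(1-u)u'(1-u')}-u(1-u')\big].$$
Writing $D_{ab}=D(x_a,x_b)$, we have
$$0\le D_{ab}\le|x_a-x_b|,\qquad\textstyle\sum_b\mu_bD_{ab}\le w^2. \tag{6}$$

A trial is *regular* if the following hold for each species.

(R1) The $y_a$ are bounded. For suitable signs, all $Y_a\mp\tilde B(x_a)$ lie in one two-dimensional space.

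(R2) Each $k_a$ is constant on $[0,c\,\zeta(x_a))$.

(R3) The labels with position in a given cell split into $O(\Lambda)$ classes. Within a class,
$$|y_a-y_b|+\|k_a-k_b\|_\infty+\mathrm{Var}(Y_a-Y_b)\lesssim w,$$
and the $k_a$ lie within $L^1$-distance $O(w^2)$ of a linear space of bounded dimension.

**Lemma 4 (reverse bound).** *Every regular trial satisfies*
$$\mathcal G\lesssim\mathcal E:=\Lambda^9(w^4+1/n)+\Lambda^{-9}\mathcal D .$$

Note that $\mathcal E\to0$ as $n\to\infty$.

*Proof.* Write $:\!e^X\!:$ for $e^{X-\mathrm{Var}X/2}$. Fix $\sigma^0\in\Omega^2$, and put
$$Z_a=\frac{e^{N\Xi(r_a)}}{2|\Omega|^2}\sum_{\sigma\in\Omega^2:\ r(\sigma,\sigma^0)=r_a}:\!e^{H(\sigma)}\!:\ .$$
Permutations within blocks act transitively on $\Omega^2$ and preserve the law of $H$. The Cameron–Martin shift by $H(\sigma^0)$ therefore gives
$$\mathbb E\Big(\sum_aZ_a\Big)^{-1}=1,\qquad\mathbb E\,Z_b\Big(\sum_aZ_a\Big)^{-2}=\mu_b .$$
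Marginals of log-concave functions are log-concave, by Prékopa's theorem [20]. Hence $\log\mathbb E(\sum\xi_aZ_a)^{-1}$ is concave in $(\log\xi_a)$, and lies below its tangent plane at $\xi=1$:
$$\mathbb E\Big(\sum_a\xi_aZ_a\Big)^{-1}\le\prod_a\xi_a^{-\mu_a}\qquad\text{for all }\xi_a>0. \tag{7}$$

*Comparison with independent spins.* We use two further results.

Kahane's inequality [21] states that for convex $f$ and nonnegative weights $c_i$, the mean of $f(\sum c_i:\!e^{X_i}\!:)$ does not decrease when the covariance of the centered Gaussian vector $X$ increases entrywise. We apply it with $f(z)=1/z$. It extends to countable sums by truncation.

For $0<\gamma_1<\dots<\gamma_l<1$, the Ruelle cascade [22, 6] has weights $\pi_\alpha$, $\alpha\in\mathbb N^l$, which may be scaled so that $W=\sum\pi_\alpha$ satisfies $\mathbb Ee^{-zW}=e^{-z^{\gamma_1}}$. Let $f_l(\alpha)$ be a Lipschitz function of independent Gaussian variables attached to the branch leading to $\alpha$. Then $\sum\pi_\alpha e^{f_l(\alpha)}$ has the law of $We^{f_0}$, where $f_{i-1}=\gamma_i^{-1}\log\mathbb E_ie^{\gamma_if_i}$ and $\mathbb E_i$ integrates the variables at depth $i$.

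For each label, replace $k_{a,j}(v)$ by $k_{a,j}(0)$ for $v<N^{-2}$. Attach to the label an independent cascade $\pi_{a,\alpha}$ whose parameters are the jump points of the two resulting paths. If there is no jump, use a single unit weight. The replacement changes all exponents below by $O(1)$, uniformly, so we keep the original paths in the formulas. By (R2), the first parameter $\gamma_a$ (taken to be $1$ if there is none) satisfies $\mu_a\lesssim\gamma_a$ and $\mathrm{Av}(1/\gamma_a)\lesssim\Lambda$.

Define the overlap of $(a,\alpha)$ and $(b,\alpha')$ in each species as follows. It is $K_{ab}$ if $a\ne b$. If $a=b$ and the leaves share $i$ levels, it is the value of $k_a$ after $i$ jump points. Take independent Gaussian fields $\eta_1,\dots,\eta_{2N}$ and $\kappa^\pm$ on these indices. The covariance of $\eta_i$ is $\beta^2$ times the overlap in the species of site $i$. The covariance of $\kappa^\pm$ is $N\theta^\pm$ of the two overlaps.

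By the definition of $\Xi^*$, the covariance of $H(\sigma)+\kappa^+$ dominates that of $\sigma\cdot\eta+\kappa^-$. Apply Kahane's inequality with the weights $\xi_a\pi_{a,\alpha}$ times the prefactor in $Z_a$. On the second side, insert the factor
$$\exp\Big(h_0\sum_i(\sigma_i-m)+Ny_a\cdot(r(\sigma,\sigma^0)-r_a)\Big),$$
which equals one, and then extend the sum to all $\sigma\in\{\pm1\}^{2N}$. Summing over the cascades gives
$$\mathbb E\Big(\sum_a\xi_aW_ae^{\kappa^+_a-\frac N2\int\theta^+(k_a)dv}Z_a\Big)^{-1}\gtrsim\mathbb E\Big(\sum_a\xi_aW_ae^{\mathcal X_a}\Big)^{-1}, \tag{8}$$
$$\mathcal X_a=\sum_{i\le2N}\Phi_a(X_{a,i})+\kappa_a^--\frac N2\int\theta^-(k_a)\,dv+N\big(\Xi(r_a)-y_a\cdot r_a-2h_0m\big)+2\log\frac{2^N}{|\Omega|}.$$
Here $\kappa_a^\pm$ has covariance $N\theta^\pm(K_{ab})$. The vectors $(X_{a,i})_a$ are independent copies of $(X_a)$, for the species of $i$ and with $\tau=\sigma_i^0$. The $W_a$ are independent of each other and of everything else.

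For a nontrivial cascade, $\mathbb EW_a^{-\mu_a}=\Gamma(1+\mu_a/\gamma_a)/\Gamma(1+\mu_a)\le e^{C\mu_a/\gamma_a}$. So by (7) the left side of (8) is at most
$$\exp\Big(-\mathrm{Av}\log\xi+\tfrac N2\textstyle\int\theta^+(\mathbf K)+C\Lambda\Big). \tag{9}$$
Also $\log|\Omega|\ge-N\sum p_\tau\log p_\tau-L\log(n+1)$, whence
$$\log\mathbb Ee^{-\mathrm{Av}\mathcal X}-\tfrac N2\textstyle\int\theta^+(\mathbf K)\ge N\mathcal G-2L\log(n+1). \tag{10}$$

*Choice of the weights.* Let $\hat{\mathbb P}$ be the law tilted by $e^{-\mathrm{Av}\mathcal X}$. Under it the sites remain independent, and $\kappa^-$ is only shifted. The tilt at each site has bounded density, because $V\ge-C$ and $\mathbb EV\le C$.

Within a class of (R3), expand $\Phi_a(X_a)$ about a fixed member $b$, to second order in $X_a-X_b$ and, by (4), to first order in $k_a-k_b$. The result is an element of a space of functions of bounded dimension, plus a remainder $O(|X_a-X_b|^3+w|X_a-X_b|+w^2)$. The remainder has $L^p$ norm $O((pw)^{3/2})$. Apply the Marcinkiewicz–Zygmund inequality with $p=C\Lambda$. With probability tending to one, the centered sums of remainders are $O(\sqrt Nw^{3/2}\Lambda^2)=O(\Lambda^2/w)$ for all the $O(N^2)$ labels.

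Realize $\kappa^-_a$ as a constant times $\sqrt{N\lambda}$ times an isonormal Gaussian process evaluated at $Y_{a,1}\otimes Y_{a,2}$. Consider the span of the tensors $\tilde B(x)\otimes\tilde B(x')$ with $|x-x'|\le\Lambda^7w$, together with all products having a factor in the two-dimensional spaces of (R1). It has dimension $O(\Lambda^7/w)$.

The component of $\kappa_a^-$ orthogonal to this span vanishes if $\delta_a\le\Lambda^7w$. Otherwise its variance is $O(N\lambda\delta_a)$, by comparison with $\tilde B(x_1)\otimes\tilde B(x_1)$. These centered components are thus all $O(\sqrt{N\lambda\delta_a\Lambda})$, with probability tending to one. For $\delta_a>\Lambda^7w$ we have
$$\sqrt{N\lambda\delta_a\Lambda}\le\Lambda^{-9}N\lambda\delta_a^2+\Lambda^{10}/\delta_a\le\Lambda^{-9}N\lambda\delta_a^2+\Lambda^3/w .$$

Up to these errors, $\mathcal X-\hat{\mathbb E}\mathcal X$ lies in a deterministic subspace of dimension $O(\Lambda^7/w)$. By Chebyshev's inequality its supremum norm is at most $N^3$, with probability tending to one. Cover the ball of radius $2N^3$ in the subspace by $e^{O(\Lambda^8/w)}$ unit balls. It follows that for some deterministic vector $\mathcal X^\circ$, the event
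$$\mathcal A=\{|\mathcal X_a-\mathcal X_a^\circ|\le E_a\text{ for all }a\},\qquad E_a=C\big(\Lambda^3/w+\Lambda^{-9}N\lambda\delta_a^2\big),$$
has $\hat{\mathbb P}(\mathcal A)\ge e^{-C\Lambda^8/w}$.

Since $\mathbb P(W_a>e^z)\le2e^{-\gamma_az}$, we have $\log W_a\le C\Lambda/\gamma_a$ for all $a$ with probability at least $1/2$. Choose $\xi_a=\exp(-\mathcal X_a^\circ-E_a-C\Lambda/\gamma_a)$. The right side of (8) is then at least
$$cN^{-2}\,\mathbb P(\mathcal A)\ge cN^{-2}\,\hat{\mathbb P}(\mathcal A)\,e^{\mathrm{Av}(\mathcal X^\circ-E)}\,\mathbb Ee^{-\mathrm{Av}\mathcal X}.$$
On comparing with (9), the vector $\mathcal X^\circ$ cancels. By (10),
$$N\mathcal G\lesssim\Lambda^8/w+L\Lambda+\Lambda^{-9}N\mathcal D .$$
As $Nw^5=1$, this proves the lemma. $\square$

All trials below are regular. Their paths are built from $x_a\vee q(v)$ using Lipschitz functions that are affine on cells, and one threshold in $v$ that is bounded away from zero. As $x_a$ varies in a cell, such a path is affine in $x_a$, except on a set of $v$ whose measure is at most the mass of the cell. This gives the last condition of (R3). The other conditions can be read off from the formulas.

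***3. Variation of the one-site functional.*** For any trial, let $\mathbf E$ denote the following average: choose $\tau$ with probability $p_\tau$, and then tilt the law of $Y$ by $e^{-V}$. Put $U_a=\Phi_a'(X_a)$.

The *hierarchical trial* is
$$Y_a=B(x_a),\qquad y_a=\beta^2x_a,\qquad k_a=k_a^0:=x_a\vee q .$$
To evaluate it, let $X$ be the diffusion of the path $q$, started at $h_0$. Given $X$, choose $\tau$ with probability $e^{\tau X_2}/(2\cosh X_2)$. By Girsanov's theorem the density of $X$ relative to $h_0+B$ is $\exp\int\zeta\,d\Phi(x,X_x)$. After summation by parts, the joint density of $(\tau,X)$ is
$$\tfrac12\exp\big(\tau X_2-\beta^2-\mathrm{Av}\,\Phi(x_a,X_{x_a})\big).$$
By (3), $\Phi'(x,X_x)$ is the conditional mean of $\tau$ given the past, so $\tau$ has mean $m$.

A Cameron–Martin shift now shows that $e^{h_0\tau}\mathbb Ee^{-V}=2p_\tau$. It also shows that under $\mathbf E$ the variables $(\tau,X_a)$ have the law of $(\tau,X_{x_a})$. Since $\|\mathbf K\|^2=2\,\mathrm{Av}\,x^2$, the hierarchical trial has $S=F=0$.

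Define $g(x)=\mathbb E\,\Phi'(x,X_x)^2-x$. By (3),
$$g(0)=m^2,\quad g(1)\le0,\quad g'=\beta^2\,\mathbb E\Phi''^2-1,\quad g''=\beta^4\,\mathbb E[\Phi'''^2-2\zeta\Phi''^3]. \tag{11}$$

The *smoothed trial* is obtained by replacing $B$ with $\tilde B$. We shall move $\mathbf K$ along segments $\mathbf K+u\Delta$, $0\le u\le1$, keeping $y_a=\beta^2x_a$. The increment has components $\Delta_{ab}$ and $\Delta_a(v)$, with $\Delta_a(0)=\Delta_{aa}$. Define the *row sums* $\varrho_a$ and the sizes $n_a$ by
$$\varrho_a=\sum_b\mu_b\Delta_{ab}+\int\Delta_a\,dv,\qquad n_a=\sum_b\mu_b|\Delta_{ab}|+\|\Delta_a\|_\infty,\qquad\bar n=\mathrm{Av}\,n_a .$$
Put
$$A_{ab}=\mathbf E(U_a-U_b)^2-(K_{aa}+K_{bb}-2K_{ab}),$$
$$A_a(v)=\mathbf E\big[T_{k_a}(k_a(v),X_a)-U_a^2\big]-\big(k_a(v)-k_a(0)\big).$$

**Lemma 5.** *(a) Along any such segment,*
$$\frac{dF}{du}=\frac{\beta^2}2\Big\{\mathrm{Av}\big[\varrho_a(\mathbf EU_a^2-K_{aa})\big]-\frac12\sum_{a,b}\mu_a\mu_b\Delta_{ab}A_{ab}+\mathrm{Av}\!\int\Delta_aA_a\,dv\Big\}. \tag{12}$$

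*(b) The smoothed trial has $F\ge-C(w^2\,\mathrm{Av}|g(x)|+w^4)$. Smoothing changes $\mathbf Ef(\tau,X_a)$ by $O(w^2)$ if $f$ has bounded derivatives.*

*(c) Let $I$ be an interval of length $\ell\ge w^2$ with endpoints on the grid. Let $z\in I$ and $\rho=g'(z)$. Start from the smoothed trial, with an increment satisfying $\varrho_a=0$, $\Delta_{aa}\ge0$ and $|\Delta|\le\ell$. Suppose that $\Delta_{ab}=0$ unless $x_a,x_b\in I$, and that $\Delta_a(v)=0$ unless $x_a,k^0_a(v)\in I$. For these indices,*
$$\begin{aligned}A_{ab}={}&g(x_a\vee x_b)-g(x_a\wedge x_b)+u\rho(\Delta_{aa}+\Delta_{bb}-2\Delta_{ab})\\&+O\big(\ell(|\Delta_{ab}|+n_a+n_b+\bar n)+(|\rho|+\ell)D_{ab}+w^2\sqrt\ell\,\big),\\A_a(v)={}&\int_{k_a(0)}^{k_a(v)}\big[g'(x)+O(n_a+\bar n+w^2)\big]\,dx .\end{aligned} \tag{13}$$

*Proof.* Gaussian interpolation and (4) give $dS/du=\mathbf E\Theta$, where
$$\Theta=\frac{\beta^2}2\Big[\sum_{a,b}\mu_a\mu_b\Delta_{ab}U_aU_b+\mathrm{Av}\!\int\Delta_a(v)\,T_{k_a}(k_a(v),X_a)\,dv\Big]=O(\bar n).$$
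Subtracting $\frac{\beta^2}2(\Delta,\mathbf K)$ and rearranging proves (a).

For fixed $\tau$ the same computation gives $\frac d{du}\mathbf Ef=\mathbf E\mathcal Lf+\mathrm{Cov}(f,\Theta)$, where
$$\mathcal L=\partial_u+\frac{\beta^2}2\sum_{a,b}\Delta_{ab}\partial_a\partial_b-\beta^2\sum_{a,b}\Delta_{ab}\mu_bU_b\,\partial_a .$$
Thus $\mathbf E\Phi_a''\Phi_b''$ changes at the rate $O(|\Delta_{ab}|+n_a+n_b+\bar n)$, and averages involving one label change at the rate $O(n_a+\bar n)$. The smoothing segment has $\Delta_{ab}=D_{ab}$, $\Delta_a=0$ and $\varrho_a=n_a\le w^2$. This proves the second claim of (b). It also proves the formula for $A_a(v)$, because by (3) the difference $T_{k_a}(x,X_a)-U_a^2$ is the integral over $[k_a(0),x]$ of the conditional mean of $\beta^2\Phi_{k_a}''^2$.

Now let $x_a,x_b\in I$, and consider either the smoothing segment or the segment in (c). By (4),
$$\mathcal LU_a=-\beta^2\Phi_a''\Big[\varrho_aU_a+\sum_{a'}\mu_{a'}\Delta_{aa'}(U_{a'}-U_a)\Big]+O(\ell\|\Delta_a\|_\infty).$$
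Only labels $a'$ with position in $I$ contribute. For these $\mathbf E(U_a-U_{a'})^2\lesssim\ell$, since the tilt has bounded density. Therefore
$$\begin{aligned}\frac d{du}\mathbf E(U_a-U_b)^2={}&\beta^2\,\mathbf E\big[\Delta_{aa}\Phi_a''^2+\Delta_{bb}\Phi_b''^2-2\Delta_{ab}\Phi_a''\Phi_b''\big]\\&+O\big(\sqrt\ell\,(|\varrho_a|+|\varrho_b|)+\ell(n_a+n_b+\bar n)\big).\end{aligned}$$
At the hierarchical trial, (3) gives $A_{ab}=g(x_a\vee x_b)-g(x_a\wedge x_b)$ and $\beta^2\mathbf E\Phi''_a\Phi_b''=1+\rho+O(\ell)$. Along the two segments the latter quantity changes by $O(\ell+w^2)$. Integration proves (13).

For (b), run the same computation along the smoothing segment, with $I$ a single cell and $z=x_a$. By (6) and the boundedness of $g''$,
$$|A_{ab}|\lesssim|g(x_a)-g(x_b)|+|g'(x_a)|\,|x_a-x_b|+w^2\lesssim|g(x_a)|+|g(x_b)|+w^2 .$$
Also $\mathbf EU_a^2-K_{aa}=g(x_a)+O(w^2)$. Now (12) and (6) prove (b). $\square$

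***4. A weighted locking estimate.*** Call a label *negative* if $s_1<0$ or $s_2<0$, and let $\mathcal N$ be the set of such labels. The *signed trial* has $Y_a=\operatorname{sgn}(s_a)\tilde B(x_a)$, $y_a=\beta^2s_a$ and $k_a=k_a^0$. We claim that it satisfies
$$\Upsilon\ge\tfrac34\mathrm{Av}[\zeta(\bar x)\delta^2]-Cw^2\,\mathrm{Av}|s_1-s_2|. \tag{14}$$
The proof will show the same bound for the smoothed trial.

First ignore signs and smoothing. For $z<z'$ let $\Pi=\mu\{x_1\le z,\ x_2>z'\}$. By symmetry $\mathrm{Av}\,\delta^2=4\iint_{z<z'}\Pi$. The corresponding probability for $(K_1,K_2)$ is at most $2\Pi\,(1-\zeta(z'))$. For $(k_1,k_2)$ it is $\Pi\,\zeta(z)\le\Pi\,\zeta(z')$. Hence
$$2\,\mathrm{Av}\,\delta^2-\|\mathbf K_1-\mathbf K_2\|^2\ge4\iint_{z<z'}\Pi\,\zeta(z')\ge\tfrac34\mathrm{Av}[\zeta(\bar x)\delta^2].$$
Restoring the signs raises the first term by $8\,\mathrm{Av}[x_1x_2;\,s_1s_2<0]$. It raises the squared norm by no more than that. Indeed, $K_{1,ab}K_{2,ab}<0$ requires $s_1s_2<0$ for one of $a,b$, and $|K_{1,ab}K_{2,ab}|\le x_1x_2$ for that label.

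Let $\ell_{j,ab}$ be the length of the cell containing both $x_{a,j}$ and $x_{b,j}$, or zero if there is none. The contribution to $D$ of a cell of length $\ell$, extended by zero, is Hölder-$\frac12$ with constant $C\sqrt\ell$. Smoothing therefore changes $(K_{1,ab}-K_{2,ab})^2$ by at most
$$C(\ell_{1,ab}+\ell_{2,ab})\big(|s_{a,1}-s_{a,2}|+|s_{b,1}-s_{b,2}|\big).$$
Since $\sum_b\mu_b\ell_{j,ab}\le w^2$, (14) follows.

To estimate $F$ we use Jensen's inequality: changing $V$ to $\tilde V$ raises $S$ by at least $\mathbf E(V-\tilde V)$. We apply it at the smoothed trial, and use Lemma 5(b) to express the averages through the diffusion $X$.

A negative sign replaces $X$ by $X^*=2h_0-X$. Put $U=\Phi'(x,X_x)$, $U^*=\Phi'(x,X_x^*)$ and $\hat\zeta(x)=\int_0^x\zeta$. Itô's formula gives
$$\mathbb E[\Phi(x,X_x)-\Phi(x,X_x^*)]=\frac{\beta^2}2\int_0^x\zeta\,\mathbb E(U+U^*)^2\gtrsim\hat\zeta(x), \tag{15}$$
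because $U+U^*=\Phi'(X)-\Phi'(X-2h_0)$ and $h_0\ge m$. Moreover $X_x$ and $X_x^*$ are within $\beta^2\hat\zeta(x)$ of $h_0\pm B(x)$. By the symmetry of $B$ and Jensen's inequality,
$$\mathbb EU^2+\mathbb EUU^*\ge2m^2-C\hat\zeta(x). \tag{16}$$

*First test.* We show that for some $c_1>0$,
$$x\le1,\quad\hat\zeta(x)\le c_1\quad\Longrightarrow\quad g(x)\le\tfrac32m^2. \tag{17}$$
Suppose that this fails at $x$. Then $g'\ge m^2/2$ somewhere in $[0,x]$. Since $g''\ge-C\zeta$, the function $g$ increases beyond $x$ as long as $\hat\zeta\le c_2$, for a constant $c_2$ independent of $c_1<c_2$. As $g(1)\le0$, there is $z<1$ with $\hat\zeta(z)=c_2$ and $g\ge\frac32m^2$ on $[x,z]$. In particular $\zeta(z)\ge c_2$.

Put $v_0=c_2/2$. Then $q(v_0)\ge x-c_1/v_0$. For small $c_1$ and $c_3$, it follows that $g\ge m^2$ on $[q(v_0),z+c_3]$. Let $\varphi$ equal one up to $z$ and decrease linearly to zero at $z+c_3$. In the signed trial, add $\chi\varphi(k_a^0)\mathbf 1_{v\ge v_0}$ to the paths of both species, where $\chi$ is a small constant.

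This contracts $|k_1-k_2|$, so $\lambda\Upsilon\ge-o(1)$ by (14). By (4) and (15),
$$F\ge\frac{\beta^2}2\chi\,\mathrm{Av}\!\int_{v_0}^1(\varphi g)(k_a^0)\,dv+\mathrm{Av}\big[(c-C\chi)\hat\zeta(x_a);\,s_a<0\big]-C\chi^2-o(1).$$
The averaged integral is at least $m^2c_2^2/2$. So $\mathcal G\ge c>0$ for small $\chi$. This contradicts Lemma 4 and proves (17).

*Second test.* For each label and species, define $f=\mathbb EU^2-r$ if $s\ge0$, and $f=\mathbb EUU^*-r$ if $s<0$, evaluated at the position $x=|s|$.

In the signed trial, add to $y_a$ a small multiple of $-f_a$, rounded to a signed power of two, or to zero if $|f_a|<1/N$. Such a shift $e_a$ contributes at least
$$-e_af_a-Ce_a^2-C|e_a|w^2\ge cf_a^2-Cw^4$$
to the averages in (5). If $s_a<0$, the label also contributes the quantity (15), up to $O(w^2)$.

For a negative label, the species with the smaller $s$ has $r\le s=-x$. By (16), $f\ge2m^2-g(x)-C\hat\zeta(x)$, and by (17), $\hat\zeta(x)+f^2\gtrsim1$. Thus Lemmas 4 and 5(b), with (14), give
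$$\lambda\,\mathrm{Av}[\zeta(\bar x)\delta^2]+\mathrm{Av}[f_1^2+f_2^2]+\mu(\mathcal N)\lesssim\mathcal E+w^2\,\mathrm{Av}\big[|g(x_1)|+|g(x_2)|+\lambda|s_1-s_2|\big].$$
The last bracket is bounded. Outside $\mathcal N$ we have
$$f_1=g(x_1)-\tfrac\lambda2(x_1-x_2),\qquad f_2=g(x_2)+\tfrac\lambda2(x_1-x_2). \tag{18}$$
Hence $\lambda\delta\le|f_1|+|f_2|+C\delta$. Whether $\lambda$ is large or bounded, the bracket is then $O(|f_1|+|f_2|+\sqrt\lambda\,\delta)$. Young's inequality yields
$$\lambda\,\mathrm{Av}[\zeta(\bar x)\delta^2]+\mathrm{Av}[f_1^2+f_2^2]+\mu(\mathcal N)\lesssim\mathcal E, \tag{19}$$
and shows that the term with the bracket is also $O(\mathcal E)$.

If $\lambda$ exceeds a large constant, (18) and (19) give $\mathcal D\lesssim\mathcal E$, which proves Lemma 2. From now on $\lambda\lesssim1$. By (14), (19) and Lemma 5(b), each term in the second line of (5) is at least $-C\mathcal E$ for the smoothed trial. So by Lemma 4, *no regular perturbation of the smoothed trial raises $\mathcal G$ by more than $C\mathcal E$.*

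***5. The bottom of the overlap distribution.*** It remains to remove the weight $\zeta(\bar x)$ from (19).

We have $\Phi''(x,0)\ge c$ and $\int\Phi''dy=2$, and $\Phi''''$ is bounded. Hence $|\Phi'''|\ge c$ on an interval of length $c$ within a bounded range of $y$. For $x\ge m^2/2$, the variable $X_x$ lies in this interval with probability at least $c$. By (11), there are constants $c_0>0$ and $v_*\in(0,\frac14)$ such that
$$g''\ge c_0\quad\text{on }[m^2/2,\ q(2v_*)]. \tag{20}$$

Fix a small $\varepsilon>0$. Constants may now depend on $\varepsilon$, except for $C_1$, $c_0$, $v_*$ and those in Lemma 5.

The interval $[q(v_*),q(2v_*)]$ has mass at least $v_*$. Cut it at the points $q(v_*)+N^{-1}(1+\varepsilon/2)^i$, $i\ge0$, and choose $z$ in the heaviest of the $O(\Lambda)$ pieces. Put $\rho=g'(z)$. Then
$$\mu\{|x-z|\le d\}\gtrsim1/\Lambda\qquad\text{if }d\ge\max\{1/N,\ \varepsilon(z-q(v_*))/2\}. \tag{21}$$

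Call a label outside $\mathcal N$ *low* if $\zeta(\bar x)<\Lambda^{-8}$. Low labels have total mass at most $2\Lambda^{-8}$, and satisfy $\bar x<q(v_*)$. By (19), all other labels contribute $O(\Lambda^8\mathcal E)$ to $\mathcal D$.

By symmetry we consider only low labels with $x_1<x_2$. Those with $\delta<4w^2$ contribute $O(w^4)$. Those with $x_1<m^2/2$ have $f_1\ge g(x_1)\ge m^2/2$, so they contribute $O(\mathcal E)$. Divide the rest into $O(\Lambda^2)$ groups $\mathcal O$, each of the form
$$\delta_a\in[\delta_0,2\delta_0),\qquad z-x_{a,1}\in[\ell,(1+\varepsilon)\ell).$$
A nonempty group has $4w^2\le\delta_0\le4\ell$ and $z-q(v_*)\le2\ell$. Write $\nu=\mu(\mathcal O)$.

*A family of perturbations.* For $d>0$, let $\psi$ equal one on $[z-d,z+d]$ and fall linearly to zero at $z\pm2d$. Let $\varphi$ equal one up to $z+2d$ and fall linearly to zero at $z+3d$. Add the breakpoints to the grid. Put
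$$\psi_a=\psi(x_a),\qquad\bar\psi=\mathrm{Av}\,\psi_a,\qquad Q=\textstyle\int\psi'^2=2/d .$$
The variable $Y^\psi=\int\psi'\,dB$ has covariance $\beta^2\psi(x)$ with $\tilde B(x)$. Let $Y'$ be an independent Gaussian of variance $\beta^2$. If $\psi_a=0$ on $\mathcal O$, set
$$Y_a=\tilde B(x_a)+(\chi\mathbf 1_{a\in\mathcal O}-p\psi_a)Y^\psi+\omega_a\sqrt{2p-p^2Q}\,\psi_aY' .$$
Then
$$\Delta_{ab}=\begin{cases}\chi^2Q,&a,b\in\mathcal O,\\ \chi(1-pQ)\psi_b,&a\in\mathcal O,\ b\notin\mathcal O,\\-(2p-p^2Q)(1-\omega_a\omega_b)\psi_a\psi_b,&a,b\notin\mathcal O .\end{cases}$$
Change the paths by
$$\Delta_a(v)=\begin{cases}\chi^2Q\,\varphi(k_a^0(v))-\chi'\psi(k_a^0(v)),&a\in\mathcal O,\\p'\psi_a\,\varphi(k^0_a(v))\,\mathbf 1_{v\ge v_*/2},&a\notin\mathcal O .\end{cases}$$
Whenever $x_a\le z+2d$ we have $\varphi(k_a^0)=\varphi(q)$, and $\int_{v_*/2}^1\varphi(q)\,dv\ge v_*/2$. For $a\in\mathcal O$ we have $\int\psi(k_a^0)\,dv=\bar\psi$. So the two numbers $\chi'$ and $p'$ can be chosen to make all row sums vanish.

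*Third test.* Fix a group $\mathcal O$. Perturb species 1 only, with
$$d=\varepsilon\ell,\qquad\chi=\delta_0/\Lambda^2,\qquad p=\nu\chi/\bar\psi .$$
By (21), $\bar\psi\gtrsim1/\Lambda$, so $\chi Q/\bar\psi=o(1)$. The sums $\sum_b\mu_b\Delta_{ab}$ equal $\chi\bar\psi$ on $\mathcal O$ and $-\nu\chi\psi_a$ elsewhere. Hence $\chi'=\chi(1+o(1))$ and $p'\lesssim\nu\chi$, and the paths remain nondecreasing.

We have $n_a\lesssim\chi$ on $\mathcal O$ and $n_a\lesssim\nu\chi$ elsewhere. Also
$$\|\Delta\|^2\lesssim\nu\chi^2,\qquad\sum\mu_a\mu_b|\Delta_{ab}|\le5\nu\chi\bar\psi,\qquad\sum\mu_a\mu_b|\Delta_{ab}|D_{ab}\lesssim\nu\chi w^2, \tag{22}$$
where $D_{ab}$ may refer to either species.

Apply Lemma 5(c) on $I=[z-\ell-d,\ z+3d]$. Put $\bar\rho=|\rho|+\ell$ and $\vartheta=g(z-\ell)-g(z)$. On subintervals of $I$ of length $5d$, the function $g$ oscillates by at most $\varepsilon\ell\bar\rho$ times a constant independent of $\varepsilon$.

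In the braces of (12), the pairs with exactly one label in $\mathcal O$ contribute the main term $\nu\chi\bar\psi\vartheta$. The terms $-\chi'\psi$ in the paths contribute the same amount. The terms $\chi^2Q\varphi$ give $o(\nu\chi\bar\psi\ell\bar\rho)$. All other differences of $g$ are taken over intervals of length at most $5d$. By (22), the remaining terms of (13) give $O(\nu\chi^2\bar\rho+\nu\chi w^2\sqrt{\bar\rho})$. Since $\chi/\bar\psi=o(\ell)$, the increase of $F_1$ is at least
$$\beta^2\nu\chi\bar\psi\,(\vartheta-C_1\varepsilon\ell\bar\rho)-Cw^4. \tag{23}$$

The increase of $\Upsilon$ is $2(\Delta,\mathbf K_2-\mathbf K_1)-\|\Delta\|^2$, with $\mathbf K$ the smoothed trial. By (22), using the hierarchical trial instead costs $O(\nu\chi w^2)$. For $a\in\mathcal O$ and $\psi_b>0$,
$$K_{2,ab}-K_{1,ab}\ge\min\{\delta_a,(1-2\varepsilon)\ell\}-\delta_b,$$
and each such pair occurs in two orders.

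The path term $-\chi'\psi$ loses at most $\chi'\bar\psi\,(x_{a,2}-z+2d)_+$. This vanishes if $\delta_a\le(1-2\varepsilon)\ell$. It is always at most $\chi'\bar\psi(1+3\varepsilon)\ell$, because $\bar x<z$. Apart from the terms $\delta_b$, each $a\in\mathcal O$ therefore contributes at least $\mu_a\chi\bar\psi\delta_0/8$ to the inner product. The terms containing $\chi^2Q$ are nonnegative, and all others are $O(\nu\chi\,\mathrm{Av}\,\delta)$. The increase of $\Upsilon$ is thus at least
$$\tfrac14\nu\chi\bar\psi\,\delta_0-C\nu\chi(\mathrm{Av}\,\delta+w^2+\chi). \tag{24}$$

Since $\lambda\nu\delta_0^2\le\mathcal D$, we have $\lambda\nu\chi\,\mathrm{Av}\,\delta\le\Lambda^{-2}\sqrt\nu\,\mathcal D\lesssim\Lambda^{-6}\mathcal D$. Also $\chi w^2\le\chi^2+w^4$ and $\chi=o(\bar\psi\delta_0)$. Adding (23) and (24) as in (5), we obtain
$$\nu\chi\bar\psi\,\big[\vartheta-C_1\varepsilon\ell\bar\rho+\lambda\delta_0/40\big]\lesssim\mathcal E+\Lambda^{-6}\mathcal D. \tag{25}$$

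By (20), $\vartheta\ge-\rho\ell+c_0\ell^2/2$. If $\rho\le c_0\ell/4$, this gives $\vartheta\ge C_1\varepsilon\ell\bar\rho$, provided $\varepsilon$ was chosen small. If $\rho>c_0\ell/4$, it gives $\vartheta-C_1\varepsilon\ell\bar\rho\ge-C\rho^2$. The bracket in (25) is therefore at least $\lambda\delta_0/80$, unless
$$\ell<4\rho/c_0\quad\text{and}\quad\lambda\delta_0\lesssim\rho^2. \tag{26}$$

For groups not satisfying (26), we get $\lambda\nu\delta_0^2\lesssim\Lambda^3\mathcal E+\Lambda^{-3}\mathcal D$. Groups satisfying (26) have $\lambda\delta_0^2\lesssim\rho^3$, and their total mass is at most $2\Lambda^{-8}$. Altogether,
$$\mathcal D\lesssim\Lambda^8\mathcal E+\Lambda^{-1}\mathcal D+\Lambda^{-8}\rho^3, \tag{27}$$
where the last term is present only if some group satisfies (26).

*Fourth test.* In that case $\rho>0$, which is the de Almeida–Thouless instability [23] at the point $z$. We show that
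$$\rho^3\lesssim\Lambda^2(\mathcal E+\mathcal D). \tag{28}$$
We may assume $\rho^3\ge w^4$. Perturb both species by the same rule, with
$$\mathcal O=\emptyset,\qquad d=4\varepsilon\rho/c_0,\qquad p=v_*d/10 .$$
Then $p'\le d/2$, so the paths are nondecreasing. By (26) and (21), $\mathrm{Av}\,\psi_a^2\gtrsim1/\Lambda$. Hence $\sum\mu_a\mu_b\Delta_{ab}^2\gtrsim\rho^2/\Lambda^2$.

Now $\Delta_{ab}\le0$, $\Delta_{aa}=0$ and $\Delta_a\ge0$. Moreover $n_a\le(1+2/v_*)\sum_b\mu_b|\Delta_{ab}|\le d$. For small $\varepsilon$ we have $g'\ge\rho/2$ on $I=[z-2d,z+3d]$. In (13), therefore, $A_a(v)\ge0$, and the difference of values of $g$ in $A_{ab}$ is nonnegative. By (12) and the Cauchy–Schwarz inequality, each $F_j$ increases by at least
$$\tfrac{\beta^2}4(\rho-C'd)\sum\mu_a\mu_b\Delta_{ab}^2-Cw^2\rho^{3/2},$$
with $C'$ independent of $\varepsilon$. For small $\varepsilon$ this is at least $c\rho^3/\Lambda^2-Cw^2\rho^{3/2}$.

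The increments are uniformly Lipschitz functions of the positions, and the same functions for both species. So the perturbed trial has
$$\lambda\|\mathbf K_1-\mathbf K_2\|^2\lesssim\lambda\,\mathrm{Av}\,\delta^2+\lambda w^2\,\mathrm{Av}\,\delta\lesssim\mathcal D+w^4 .$$
Lemma 4 now gives $\rho^3/\Lambda^2\lesssim\mathcal E+\mathcal D+w^2\rho^{3/2}$, which implies (28).

Inserting (28) and the definition of $\mathcal E$ into (27), we find
$$\mathcal D\lesssim\Lambda^{17}(w^4+1/n)+\Lambda^{-1}\mathcal D .$$
For large $N$ the last term is absorbed on the left. This proves Lemma 2, and with it Theorem 1. $\square$

***Discussion.*** In [4], each overlap structure gives an upper bound on the pressure. In Lemma 4, each regular trial gives a constraint on the true overlap distribution. Together, for the SK model in a nonzero field, they determine the finite-size pressure to within $O(N^{-4/5}\log^{18}N)$. The proof does not need to know the support of the Parisi measure, or whether replica symmetry is broken.

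The exponent balances the cost $Nw^4$ of smoothing against the $1/w$ degrees of freedom that the weights $\xi_a$ must compensate. The fourth power parallels the $K^{-4}$ error of the $K$-step replica scheme used in [10]. The closeness of $4/5$ to the estimate in [11] suggests that it may be the true exponent in the spin-glass phase. We have not proved a matching lower bound.

The field is used in Step 4 to exclude negative overlaps, and in (20) to make $g$ uniformly convex at the bottom of the overlap distribution. The constants are not uniform as $h\to0$ or $\beta\to\infty$. Zero field, zero temperature, and the other convex mixtures allowed in [4] are outside the scope of Theorem 1.
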